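\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Stability of the regularized source]{A short proof of stability of the regularized source function in a parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the estimate of Sharma, Beilina and Sakthivel for the dependence of the Tikhonov-regularized source in a parabolic equation on the measurements. As in their proof, the observation weight is bounded. The argument uses one test function in the direct problem and one comparison of the two minimizers with their midpoint. It needs no adjoint problem, optimality condition or Gr\"onwall inequality. For a weight of arbitrary sign, the estimate is obtained under the original smallness condition on the final time. For a nonnegative weight, it is obtained for every final time and every positive regularization parameter, with a smaller constant. In both cases, the same comparison proves that the minimizer exists and is unique.
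\end{abstract}

\maketitle

\section{Introduction}

An unknown source in a diffusion process is commonly computed by minimizing a regularized misfit between the model and the measurements. Since measurements are noisy, one needs to know how far the minimizer can move when they are perturbed. This paper gives an elementary answer for the problem studied by Sharma, Beilina and Sakthivel \cite{SBS}.

Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded domain of class $C^2$ with outer normal $\nu$, and put $\Omega_T=\Omega\times(0,T)$. For a source $F$, denote by $u_F$ the solution of
\begin{equation}\label{direct}
\begin{cases}
a(x)\,\partial_t u-\Delta u=F(x)G(x,t), & (x,t)\in\Omega_T,\\
u(x,0)=0, & x\in\Omega,\\
\partial_\nu u(x,t)=0, & (x,t)\in\partial\Omega\times(0,T).
\end{cases}
\end{equation}
In \cite{SBS}, the source is recovered from a measurement $y$ by minimizing
\begin{equation}\label{J}
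J_\gamma(F;y)=\frac12\int_0^T\!\!\int_\Omega (u_F-y)^2\,w(x)\,dx\,dt+\frac\gamma2\int_\Omega(F-F_0)^2\,dx
\end{equation}
over a convex admissible set $\mathcal F$. The weight $w$, written there as $\delta_{\rm obs}z_\delta$, models observation on a part of the boundary. Set $\|G\|_*=\|G\|_{L^2(0,T;L^\infty(\Omega))}$ and
\[
L(T)=\frac{T}{a_{\min}}\Big(1+\frac{T}{a_{\min}}e^{T/a_{\min}}\Big),\qquad
K(T)=2L(T)^2\,\|G\|_*^4\,\|w\|_{L^\infty(\Omega)}^2,
\]
where $a_{\min}>0$ is a lower bound for $a$. The main stability result \cite[Theorem 2.8]{SBS} says that the minimizers $F,\bar F$ belonging to measurements $y,\bar y$ satisfy
\begin{equation}\label{target}
\|F-\bar F\|_{L^2(\Omega)}\le\frac{2L(T_0)^{1/2}}{\gamma}\,\|G\|_*\,\|w(y-\bar y)\|_{L^2(\Omega_T)}.
\end{equation}
The result is local in time: its proof covers $T\le T_0$, where $T_0$ is so small that $K(T_0)\le\gamma^2/2$. In particular, that proof requires $w\in L^\infty(\Omega)$, and we make the same assumption.

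We first describe the known arguments. In \cite{SBS}, the authors introduce an adjoint problem, prove that $J_\gamma$ is Fr\'echet differentiable, and derive a variational inequality by means of a sensitivity problem. They estimate the direct and adjoint solutions with Gr\"onwall's inequality and absorb the resulting coupling term for small $T$. We know of no other published proof of \eqref{target}. However, the Lipschitz dependence of regularized minimizers on data is classical. Tikhonov regularization on closed convex sets is studied in \cite{Neubauer} and \cite[Section 5.4]{EHN}, and parabolic control problems in \cite{MT}. In \cite[Proposition 4.32]{BS}, \cite[Proposition 2.2]{DL} and \cite[Lemma B.6]{Mairal}, Lipschitz dependence is deduced from quadratic growth at a minimizer. These methods already lead to a shorter proof of \eqref{target}, with no restriction on $T$ if $w\ge0$. Such a proof first establishes an optimality or growth condition, by a limit along segments of $\mathcal F$. It then bounds the map $F\mapsto u_F$ by the usual energy estimate, which rests on the chain rule for weak solutions and a Gr\"onwall-type step.

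Here each of these two steps is replaced by a single substitution. Both devices have a history. We test \eqref{direct} with $\int_t^T u\,ds$, which is Oleinik's test function from uniqueness theory (see \cite[Chapter 5]{Vazquez}). We compare the minimizers with their midpoint, as in the parallelogram proof of the projection theorem \cite[Theorem 5.2]{Brezis}. Bousquet and Elisseeff \cite{BE} used comparison with convex combinations to prove the stability of regularized learning algorithms. Our observation is that these two substitutions are enough for \eqref{target}, including its explicit constant and weights that change sign.

The results, all for a bounded weight $w$, are the following.
\begin{itemize}
\item We prove \eqref{target} under the smallness condition of \cite{SBS}, using only the weak form of \eqref{direct}, an identity between real numbers and the Cauchy--Schwarz inequality.
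\item For $w\ge0$, the proof applies to all $T,\gamma>0$ and replaces the exponentially growing factor $2L(T)^{1/2}$ by $\sqrt2\,T/a_{\min}$.
\item In both cases, the same identity gives existence and uniqueness of the minimizer without weak compactness.
\end{itemize}
Like \eqref{target} itself, these statements concern minimizers at a fixed $\gamma>0$. They do not assert that the measurements determine the true source.

Section \ref{sec:analysis} contains the proofs, and Section \ref{sec:conclusions} contains the conclusions.

\section{Mathematical Analysis of the Direct and Inverse Problems}\label{sec:analysis}

\subsection{Function Spaces}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\|\cdot\|_{\Omega_T}$ and $((\cdot,\cdot))$ for the norm and inner product of $L^2(\Omega_T)$. The following hypotheses are in force.

\begin{assumption}\label{assm}
We have $T,\gamma>0$, $F_0\in L^2(\Omega)$, $G\in L^2(0,T;L^\infty(\Omega))$, and $a,w\in L^\infty(\Omega)$ with $a\ge a_{\min}>0$. The admissible set
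\[
\mathcal F=\{F\in L^2(\Omega):\ d_1\le F\le d_2\ \text{a.e.},\ \ \|F\|\le d_3\}
\]
is nonempty.
\end{assumption}

The set $\mathcal F$ is closed, bounded and convex. A \emph{measurement} is a measurable function $y$ with $|w|^{1/2}y\in L^2(\Omega_T)$, so that \eqref{J} is finite.

A \emph{weak solution} of \eqref{direct} is a function $u\in L^2(0,T;H^1(\Omega))$ such that
\begin{equation}\label{weak}
-((au,\partial_tv))+((\nabla u,\nabla v))=((FG,v))
\end{equation}
for all $v\in H^1(0,T;H^1(\Omega))$ with $v(T)=0$. The solutions considered in \cite{SBS} satisfy \eqref{weak}, by integration by parts in time. A weak solution exists for every right-hand side in $L^2(\Omega_T)$, hence for every $F\in L^2(\Omega)$. This is the theorem of J.-L.~Lions \cite[Theorem 10.9]{Brezis} with $V=H^1(\Omega)$ and $H=L^2(\Omega;a\,dx)$. We need it only in order that $J_\gamma$ be defined, and we take no estimate from it.

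Two constants will be used:
\begin{equation}\label{const}
\kappa=\frac{T\,\|G\|_*}{\sqrt2\,a_{\min}},\qquad
\sigma=\gamma-\kappa^2\|w_-\|_{L^\infty(\Omega)},\qquad\text{where } w_-=\max(-w,0).
\end{equation}
For a nonnegative weight, $\sigma=\gamma$.

\subsection{Stability Analysis for the Direct Problem}

\begin{lemma}\label{lem:direct}
Under Assumption \ref{assm}, every weak solution of \eqref{direct} with $F\in L^2(\Omega)$ satisfies $\|u\|_{\Omega_T}\le\kappa\|F\|$.
\end{lemma}

\begin{proof}
Take $v(t)=\int_t^Tu(s)\,ds$ in \eqref{weak}. Then $\partial_tv=-u$, so $((\nabla u,\nabla v))=\frac12\|\nabla v(0)\|^2\ge0$. Moreover, $\|v(t)\|^2\le(T-t)\|u\|_{\Omega_T}^2$ by the Cauchy--Schwarz inequality. Hence
\[
a_{\min}\|u\|_{\Omega_T}^2\le((FG,v))\le\|F\|\,\|G\|_*\,\frac{T}{\sqrt2}\,\|u\|_{\Omega_T}.\qedhere
\]
\end{proof}

In particular, the weak solution $u_F$ is unique and depends linearly on $F$.

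\subsection{Midpoint Inequality for the Functional}

\begin{lemma}\label{lem:mid}
Let Assumption \ref{assm} hold, let $y,\bar y$ be measurements, and let $F,\bar F\in L^2(\Omega)$. Put $M=(F+\bar F)/2$ and
\[
D=\big[J_\gamma(F;y)-J_\gamma(M;y)\big]+\big[J_\gamma(\bar F;\bar y)-J_\gamma(M;\bar y)\big].
\]
Then
\begin{equation}\label{mid}
\sigma\|F-\bar F\|^2\le 4D+2\kappa\,\|F-\bar F\|\,\|w(y-\bar y)\|_{\Omega_T}.
\end{equation}
\end{lemma}

\begin{proof}
For real numbers $p,\bar p,r,\bar r$ and $m=(p+\bar p)/2$, factoring the differences of squares gives
\[
\big[(p-r)^2-(m-r)^2\big]+\big[(\bar p-\bar r)^2-(m-\bar r)^2\big]=\tfrac12(p-\bar p)^2-(p-\bar p)(r-\bar r).
\]
Since $u_M=(u_F+u_{\bar F})/2$, this applies to both integrands in \eqref{J}, with $(p,\bar p,r,\bar r)$ equal to $(u_F,u_{\bar F},y,\bar y)$ and to $(F,\bar F,F_0,F_0)$. Writing $U=u_F-u_{\bar F}$, we obtain
\begin{equation}\label{identity}
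4D=\gamma\|F-\bar F\|^2+((wU,U))-2((w(y-\bar y),U)).
\end{equation}
Now $((wU,U))\ge-\|w_-\|_{L^\infty(\Omega)}\|U\|_{\Omega_T}^2$, and $\|U\|_{\Omega_T}\le\kappa\|F-\bar F\|$ by Lemma \ref{lem:direct}. The Cauchy--Schwarz inequality in the last term of \eqref{identity} gives \eqref{mid}.
\end{proof}

\subsection{Existence of the Minimizer}
The next result shows that the minimizers in \eqref{target} are well defined. The proof of the estimate does not otherwise use it.

\begin{theorem}\label{th:exist}
If Assumption \ref{assm} holds and $\sigma>0$, then $J_\gamma(\cdot\,;y)$ has exactly one minimizer in $\mathcal F$ for each measurement $y$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:direct}, $J_\gamma(\cdot\,;y)$ is continuous and bounded on $\mathcal F$. Let $j$ be its infimum there. For $F,\bar F\in\mathcal F$ we have $M\in\mathcal F$, so \eqref{mid} with $\bar y=y$ yields
\[
\sigma\|F-\bar F\|^2\le4\big[J_\gamma(F;y)+J_\gamma(\bar F;y)-2j\big].
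\]
Thus a minimizing sequence is Cauchy, its limit in the closed set $\mathcal F$ is a minimizer, and any two minimizers coincide.
\end{proof}

\subsection{Stability Analysis for the Inverse Problem}

\begin{theorem}\label{th:main}
Let Assumption \ref{assm} hold, and suppose that
\[
\text{{\rm(i)}\ \ $w\ge0$,\qquad or\qquad {\rm(ii)}\ \ $K(T)\le\gamma^2/2$.}
\]
Then $\sigma\ge3\gamma/4$, and the unique minimizers $F,\bar F\in\mathcal F$ belonging to any measurements $y,\bar y$ satisfy
\begin{equation}\label{main}
\|F-\bar F\|\le\frac{2\kappa}{\sigma}\,\|w(y-\bar y)\|_{\Omega_T}
\le\frac{2L(T)^{1/2}}{\gamma}\,\|G\|_*\,\|w(y-\bar y)\|_{\Omega_T}.
\end{equation}
\end{theorem}

\begin{proof}
We first compare the constants. Since $L(T)\ge(T/a_{\min})^2$, we have $\kappa^2\le\frac12L(T)\|G\|_*^2$. In case (i), $\sigma=\gamma$. Condition (ii) means that $L(T)\|G\|_*^2\|w\|_{L^\infty(\Omega)}\le\gamma/2$, and so it gives $\sigma\ge3\gamma/4$. In both cases,
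\[
\frac{2\kappa}{\sigma}\le\frac{4\sqrt2}{3}\cdot\frac{L(T)^{1/2}\|G\|_*}{\gamma},\qquad\text{and}\qquad\frac{4\sqrt2}{3}<2.
\]
This proves the second inequality in \eqref{main}.

The midpoint of $F$ and $\bar F$ is admissible, so $D\le0$ by minimality. The first inequality now follows from \eqref{mid}.
\end{proof}

The functions $K$ and $L$ are nondecreasing, and $K(T)\to0$ as $T\to0$. Hence there is a $T_0>0$ with $K(T_0)\le\gamma^2/2$, and for every such $T_0$ case (ii) gives \eqref{target} for all $T\le T_0$. This is \cite[Theorem 2.8]{SBS}, with the same constant and the same range of times. Case (i) gives more.

\begin{corollary}\label{cor:global}
Let Assumption \ref{assm} hold with $w\ge0$. Then, for all $T>0$ and $\gamma>0$, the minimizers satisfy
\begin{equation}\label{global}
\|F-\bar F\|\le\frac{\sqrt2\,T}{\gamma\,a_{\min}}\,\|G\|_*\,\|w(y-\bar y)\|_{\Omega_T}.
\end{equation}
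In particular, $F=\bar F$ if $y=\bar y$ a.e.\ where $w>0$.
\end{corollary}

\begin{proof}
Put $\sigma=\gamma$ in the first inequality of \eqref{main}.
\end{proof}

\begin{remark}
The number $\sqrt2$ in \eqref{global} cannot be replaced by one smaller than $1/\sqrt3$. To see this, let $G=1$, and let $a$, $w>0$ and $F_0$ be constants, with $F_0$ satisfying the constraints of $\mathcal F$ strictly. Take $y=ct/a$ with $c\in\mathbb R$. The spatial mean of $u_F(t)$ is $t/a$ times the mean of $F$. By Jensen's inequality, replacing $F$ by its mean therefore does not increase $J_\gamma$. Minimizing over constants gives
\[
F=\frac{\rho c+\gamma F_0}{\rho+\gamma},\qquad \rho=\frac{wT^3}{3a^2},
\]
which is admissible for $c$ near $F_0$. For two such values of $c$,
\[
\|F-\bar F\|=\frac{T\,\|G\|_*}{\sqrt3\,(\gamma+\rho)\,a}\,\|w(y-\bar y)\|_{\Omega_T}.
\]
It remains to take $a_{\min}=a$ and let $w\to0$.
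\end{remark}

\begin{remark}
One may also read $\delta_{\rm obs}z_\delta\,dx$ as a singular measure $\mu\ge0$, in which case the right-hand side of \eqref{target} is not defined. The midpoint comparison still applies, provided that $y,\bar y\in L^2(\mu\otimes dt)$ and that the states have traces in this space which depend linearly on $F$. By the trace theorem, the latter holds for surface measure on a part of $\partial\Omega$. Identity \eqref{identity} is then valid with $d\mu$ in place of $w\,dx$. For any minimizers $F,\bar F$, completing the square in $D\le0$ gives
\[
\gamma\|F-\bar F\|^2+\|U-(y-\bar y)\|_{L^2(\mu\otimes dt)}^2\le\|y-\bar y\|_{L^2(\mu\otimes dt)}^2.
\]
This recovers the classical bound of order $\gamma^{-1/2}$ for constrained Tikhonov regularization (cf.\ \cite{Neubauer,EHN}).
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For a bounded observation weight, the stability estimate of \cite{SBS} follows by testing the direct problem with the time integral of its solution and evaluating the Tikhonov functional at the midpoint of the two minimizers. The same computation gives existence and uniqueness of the minimizer. It also explains the role of the smallness condition on $T$. That condition serves only to control the term $((wU,U))$ in \eqref{identity}. For a nonnegative weight this term has the favourable sign, and the estimate holds for every final time.

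\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BE} O. Bousquet and A. Elisseeff, Stability and generalization, \emph{J. Mach. Learn. Res.} 2 (2002), 499--526.

\bibitem{Brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, New York, 2011.

\bibitem{DL} D. Drusvyatskiy and A.~S. Lewis, Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential, arXiv:1204.5794, 2012.

\bibitem{EHN} H.~W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{Mairal} J. Mairal, Optimization with first-order surrogate functions, arXiv:1305.3120, 2013.

\bibitem{MT} K. Malanowski and F. Tr\"oltzsch, Lipschitz stability of solutions to parametric optimal control problems for parabolic equations, \emph{Z. Anal. Anwendungen} 18 (1999), 469--489.

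\bibitem{Neubauer} A. Neubauer, Tikhonov-regularization of ill-posed linear operator equations on closed convex sets, \emph{J. Approx. Theory} 53 (1988), 304--320.

\bibitem{SBS} T. Sharma, L. Beilina and K. Sakthivel, Reconstruction of source function in a parabolic equation using partial boundary measurements, arXiv:2504.16070, 2025.

\bibitem{Vazquez} J.~L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}, Oxford University Press, Oxford, 2007.

\end{thebibliography}

\end{document}
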